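# Hardness of Learning Mixtures of Two Logistic Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-free learning of mixtures of logistic regressions. Examples $x$ come from an arbitrary distribution on the unit ball of $\mathbb R^d$, and $\Pr[y=1\mid x]=\sum_{i\le k}\pi_i\sigma(w_i\cdot x)$ with $\|w_i\|\le B$. The goal is to estimate this probability to squared error $\epsilon$. One component can be learned in time $\mathrm{poly}(d,B,1/\epsilon)$. To our knowledge, it was open whether this extends to a constant number of components.

We show that it fails for *two* components, assuming the polynomial hardness of Learning with Errors (LWE). In the Statistical Query (SQ) model we prove unconditional lower bounds at constant accuracy. For three components, no efficient SQ algorithm noticeably improves on a constant predictor. In contrast, if each latent individual labels *two* examples instead of one, every constant-size mixture is learnable in polynomial time.

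## 1 Introduction

A logistic mixture is a function $f(x)=\sum_{i=1}^k\pi_i\sigma(w_i\cdot x)$, where $\sigma(t)=1/(1+e^{-t})$ and $\pi$ is a probability vector. It describes binary responses from a population with $k$ unobserved types. The model is classical in statistics [FL91, WD95]. When $x$ is the difference of the features of two alternatives, it is the mixture of Bradley–Terry models used for heterogeneous human preferences [CQY+24, LZB26].

**Definition 1.1 (Learning a Logistic Mixture).** Let $\|w_i\|\le B$ for all $i$, where $B\ge1$. An example consists of a point $x$ from an unknown distribution on the unit ball of $\mathbb R^d$ and a label $y\sim\mathrm{Ber}(f(x))$. Given $B$, $\epsilon$ and i.i.d. examples, the learner must output, with probability at least $2/3$, a function $h:\mathbb R^d\to[0,1]$ with
$$\mathrm{err}(h):=\mathbf E(h(x)-f(x))^2\le\epsilon.$$
The hypothesis may have any form. The time to evaluate it counts toward the running time.

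Statistically the problem is easy, since $\mathrm{poly}(B/\epsilon)$ examples suffice [BM02]. For $k=1$, maximum likelihood is convex and takes time $\mathrm{poly}(d,B,1/\epsilon)$. For $k\ge2$, moment methods apply when the covariates are Gaussian or have a known smooth density [SIM14, SJA16, CDV22]. Without such assumptions, kernel methods are efficient for constant $B$, but their cost is exponential in $B$ [SSS11, GK19].

The known lower bounds leave constant $k$ untouched. Some require a growing number of components or hidden units [KS09, DV21, DKS23, Tie24]. Others allow labels that do not follow the model [SSS11, DKMR22]. Instances like those of [NT22, DMRT25a] can be read as mixtures of two linear classifiers. However, their labels are correlated with a linear function in proportion to the margin, so they give no bound beyond $\mathrm{poly}(B)$. This leaves the following question:

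> *Can a mixture of a constant number of logistic regressions be learned in time $\mathrm{poly}(d,B,1/\epsilon)$ under every distribution?*

Our main result answers it negatively for the smallest possible $k$. All our lower bounds hold even when the learner knows $\pi$.

**Theorem 1.2 (Informal Statement of Theorem 6.1).** *Fix unequal positive mixing weights. Under the polynomial hardness of LWE, no $\mathrm{poly}(d,B,1/\epsilon)$-time algorithm learns mixtures of two logistic regressions.*

That theorem takes $\epsilon$ to be inverse polynomial. In the SQ model we show that the difficulty lies in the dependence on $d$ and $B$, and persists at constant accuracy.

**Theorem 1.3 (Informal Statement of Theorems 6.2 and 6.3).** *Let $B$ be polynomial in $d$. For two components, SQ learning has complexity $d^{\Omega(\log\log(1/\epsilon))}$ for every small constant $\epsilon$. For three components, it has complexity $d^{\Omega(\log d/\log\log d)}$ already for $\epsilon=1/31$.*

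In preference learning, one can often arrange for the same person to answer more than one question. A single extra answer removes the barrier.

**Theorem 1.4 (Informal Statement of Theorem 7.1).** *If each individual labels two independent examples, then $k$-component mixtures can be learned properly in time $\mathrm{poly}(d)\,(kB/\epsilon)^{O(k^2)}$ under every distribution.*

**Remark 1.5.** Components may coincide, so Theorem 1.2 covers every fixed positive mixing vector with $k\ge3$. Among mixtures, only the vector $(1/2,1/2)$ is not covered.

## 2 Technical Overview

Our starting point is the lower bound of Diakonikolas, Ma, Ren and Tzamos [DMRT25a] for multiclass linear classification with random label noise, which builds on [DKS17, DK22, NT22]. Their data lie on thin parallel slabs. In the central slabs, a tiny offset encodes the label. In the outer slabs, the label is independent of the point and follows the *average* of the central label distributions. They realize the outer region by an extra class, whose row of the noise matrix is a convex combination of the other rows. A Veronese map then makes all the boundaries linear.

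A logistic mixture contains such a region for free. Wherever one component saturates at $0$ and the other at $1$, the label is a coin whose bias is a mixing weight. The obstacle is the norm bound. Reading an offset of size $\xi$ takes weights of size $1/\xi$, and the same offset moves the low-degree moments by about $\xi$.

We therefore need offsets of size $\xi$ whose visible effect is only $\xi^T$, for arbitrarily large $T$. We draw the offset from one of two planar distributions that have the same moments below degree $T$. No halfspace separates such a pair. A quadrant can, by the phenomenon of Minsky and Papert [MP69, OS10, She13], which [DMRT25b] used for correlational queries. We show that two logistic functions with *unequal* weights cut out a quadrant.

A reduction from LWE faces a further difficulty. It must erase the offset outside the center without knowing which slab a sample lies in. We multiply each sample by a random $2\times2$ matrix close to the identity, which preserves the central slab and blurs every other one. Slabs that widen away from the origin appear in [DK22, DKMR22], and their connection to LWE comes from [BRST21]. Those constructions only need to bound a noise rate. Here the conditional probability must match the model, and we achieve this up to error $\xi^{\Omega(T)}$.

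For three components at fixed accuracy, we follow [DMRT25a] in using many central slabs and a Veronese map of high degree.

## 3 Preliminaries

**Notation.** Logarithms are natural, and $|\cdot|_\infty$ is the largest absolute entry. Let $\mathbb T=[-1/2,1/2)$. For $\kappa\in\mathbb R^2$, let $\Theta_\nu(\kappa)=(2\nu)^{-2}$ if $\kappa$ is within $\ell_\infty$ distance $\nu$ of $\mathbb Z^2$, and $0$ otherwise.

If $X$ is uniform on $\mathbb T^{2\times N}$ and $s,s'\in\mathbb Z^N$ are linearly independent, then $Xs$ and $Xs'$ are independent and uniform modulo $1$. This follows by evaluating characters.

The degree-$m$ Veronese map is
$$V_m(X)=(X,1)^{\otimes m}/(2N+1)^{m/2}.$$
It is injective and sends $\mathbb T^{2\times N}$ into the unit ball of dimension $(2N+1)^m$. A polynomial of degree at most $m$ with coefficient $\ell_1$-norm $L$ equals $w\cdot V_m(X)$ for some $\|w\|\le(2N+1)^{m/2}L$. Running times are measured in real arithmetic.

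**Basics of the SQ Model.** An SQ algorithm [Kea98] adaptively submits functions $q(x,y)\in[-1,1]$ and receives $\mathbf E q$ up to an additive *tolerance* $\tau$. We use the following form of the argument in [FGR+17].

**Fact 3.1.** *Let distributions $P_s$ have densities $1+F_s$ with respect to $P_0$. Suppose that $\mathbf E_{P_0}F_s^2\le\beta$, and $|\mathbf E_{P_0}F_sF_{s'}|\le\tau^2/2$ for $s\neq s'$. Then for any $|q|\le1$, at most $4\beta/\tau^2$ indices satisfy $|\mathbf E_{P_s}q-\mathbf E_{P_0}q|>\tau$.*

Indeed, if $m$ deviations exceed $\tau$ in the same direction, Cauchy–Schwarz gives $m^2\tau^2\le m\beta+m^2\tau^2/2$.

**Learning with Errors.** Let $\chi$ be a rounded Gaussian with standard deviation $\sqrt n$, and let $s'\sim\chi^n$. The problem $\mathrm{LWE}(n,Q)$ is to distinguish uniform samples in $\mathbb Z_Q^{n+1}$ from samples $(r,\langle r,s'\rangle+e)$, where $r\in\mathbb Z_Q^n$ is uniform and $e\sim\chi$.

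- *Polynomial LWE* asserts that, for every constant $C$ and $Q$ the least prime above $n^C$, no polynomial-time algorithm has constant advantage. It follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors [Reg09, ACPS09].
- *Quasi-polynomial LWE* asserts the same for time $n^{O(\log n)}$ and $Q$ the least prime above $n^{\log n}$.

**Organization.** Section 4 reduces testing to learning, and Section 5 constructs the hard testing instances. Section 6 states the lower bounds and Section 7 the algorithm. Omitted proofs appear in the appendix.

## 4 From Hypothesis Testing to Learning

In our testing problems, the null hypothesis $D_0$ has $y\sim\mathrm{Ber}(v)$ independent of $x$. Define
$$\mathrm{cor}(h)=\mathbf E[(h(x)-v)(y-v)].$$

**Lemma 4.1.** *Under $D_0$, every $h$ has $\mathrm{cor}(h)=0$. If $\mathbf E[y\mid x]=f(x)$, then $\mathrm{err}(h)\ge\mathbf E(f-v)^2-2\,\mathrm{cor}(h)$.*

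*Proof.* The first claim follows from independence. For the second, expand $((h-v)-(f-v))^2$ and drop the term $(h-v)^2$. ∎

**Lemma 4.2.** *Let $D_s^*$, $s\in\mathcal S$, have conditional means $f_s$. Suppose that, for each query $q$, at most $m$ indices satisfy $|\mathbf E_{D_s^*}q-\mathbf E_{D_0}q|>\tau$. Consider an SQ algorithm that makes at most $|\mathcal S|/(10m)-1$ queries of tolerance $\tau$. For some $s$ and some valid oracle, its output satisfies $\mathrm{err}(h)\ge\mathbf E(f_s-v)^2-2\tau$ with probability at least $0.9$.*

*Proof.* The oracle returns $\mathbf E_{D_0}q$ whenever this answer is valid. Fix the algorithm's coins, run it on the answers $\mathbf E_{D_0}q$, and append the query $(h(x)-v)(y-v)$. For at least $90\%$ of the indices, all these answers are valid, and hence $\mathrm{cor}(h)\le\tau$. Apply Lemma 4.1 and average over the coins. ∎

## 5 Hardness of Hypothesis Testing

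We begin with the offsets. The first lemma is a dual form of the threshold-degree lower bounds of [MP69, OS10, She13]. Its proof uses diagonal dominance, in the spirit of [OS10].

**Lemma 5.1 (Moment Matching).** *Let $T\ge1$ and $R=400^T$. One can compute in time $\mathrm{poly}(T)$ distinct points $z_j\in\mathbb Z^2$ and nonzero reals $\psi_j$ such that:*

1. *both coordinates of $z_j$ have absolute value in $[1,R]$;*
2. *$\psi_j>0$ if and only if both coordinates of $z_j$ are positive;*
3. *$\sum_j\psi_jP(z_j)=0$ for every polynomial $P$ of degree less than $T$.*

**Lemma 5.2 (Blurring).** *Let $\varphi$ be the density of a random vector in $\mathbb R^2$ with independent coordinates. Suppose each coordinate is a sum of independent variables, at least $T+2$ of which are uniform on intervals of length at least $\ell$. If $(c_j)$ is proportional to $(\psi_j)$ and $\sum_j|c_j|\le1$, then for all $u\in\mathbb R^2$ and $\xi\in\mathbb R$,*
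$$\Big|\sum_jc_j\varphi(u-\xi z_j)\Big|\le\ell^{-2}(4|\xi|R/\ell)^T.$$

Both lemmas are proved in Appendix A. From now on, fix mixing weights $0<a<b$ with $a+b=1$. For $z=(p,q)$, define
$$\alpha(z)=q-p+\log\frac b{b-a},\qquad\beta(z)=-p+\log\frac a{b-a},\qquad g(z)=a\sigma(\alpha(z))-b\sigma(\beta(z)).$$

**Lemma 5.3 (Two Components Cut Out a Quadrant).** *We have*
$$g(z)=a\,\sigma(\alpha)\,\sigma(-\beta)\,(1-e^{-p}-e^{-q}).$$
*Consequently $g(z_j)$ has the sign of $\psi_j$, and $|g(z_j)|\ge\gamma_T:=c_ae^{-3R}$ for a constant $c_a\in(0,1)$.*

*Proof.* Since $1/\sigma(t)=1+e^{-t}$,
$$g=\sigma(\alpha)\sigma(\beta)\big[ae^{-\beta}-(b-a)-be^{-\alpha}\big].$$
Factor out $ae^{-\beta}$ and use $\sigma(\beta)e^{-\beta}=\sigma(-\beta)$ to get the identity. Its last factor exceeds $1/4$ if $p,q\ge1$, and is below $-1$ if $\min(p,q)\le-1$. Finally, use $\sigma(t)\ge e^{-|t|}/2$. ∎

**Construction of Hard Distributions.** Call $(N,T)$ *admissible* if $T\ge16$, $\gamma_T\ge1/N$, and $N$ exceeds a sufficiently large constant depending on $a$. In that case $T\le R\le\log N$. Set
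$$\xi=N^{-8},\qquad\nu=N^{-2T-18},\qquad\delta=\frac1{100N}.$$
We rescale $g$ and add a quadratic penalty $\Lambda(u)=\xi^{-3/2}\|u\|^2$, which saturates both components away from the origin:
$$G(u)=a\,\sigma\big(\alpha(u/\xi)-\Lambda(u)\big)-b\,\sigma\big(\beta(u/\xi)-\Lambda(u)\big).$$
Then $b+G=a\sigma(\alpha-\Lambda)+b\sigma(\Lambda-\beta)$ is a mixture with weights $(a,b)$. We record three properties.

- **(G1)** $G(\xi z_j)$ has the sign of $\psi_j$, and $|G(\xi z_j)|\ge\gamma_T/2$. Indeed, $\Lambda(\xi z_j)\le2R^2\xi^{1/2}\le N^{-2}$ and $\sigma$ is $1$-Lipschitz.
- **(G2)** $G$ is $\xi^{-2}$-Lipschitz in $\ell_\infty$ on $[-1,1]^2$. There both arguments of $\sigma$ have Lipschitz constant at most $2/\xi+4\xi^{-3/2}$.
- **(G3)** If $|u|_\infty\ge1/2$, then $|G(u)|\le e^{-1/\xi}$. Both arguments are at most $O_a(1)+2|u|_\infty/\xi-\xi^{-3/2}|u|_\infty^2\le-1/\xi$.

**Definition 5.4 (Slab Distributions).** A *secret* is a vector $s\in\mathbb Z^N$ with $s_N=1$ and $\|s\|_1\le N^2$. Let $P_s$ have density $\Theta_\nu(Xs)$ on $\mathbb T^{2\times N}$, and let $P_0$ be uniform.

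The following randomized map $\mathcal R$ turns $X$ into a labeled example. It does not use $s$.

1. Draw $j$ with probability $\mu_j\propto\psi_j/G(\xi z_j)$. These numbers are positive by (G1).
2. Draw $A=I+E\in\mathbb R^{2\times2}$. The entries of $E$ are independent, and each is a sum of $T+2$ independent uniforms on $[-\frac\delta{T+2},\frac\delta{T+2}]$.
3. Let $Y=AX+\xi z_je_N^\top$. Reject if $|Y|_\infty>1/2-2\delta$. Otherwise accept with probability $(\det A)^{N-1}/2$.
4. On acceptance, output $x=V_2(Y)$ and $y\sim\mathrm{Ber}(b+G(\xi z_j))$.

**Theorem 5.5.** *Let $(N,T)$ be admissible. The map $\mathcal R$ accepts with probability at least $0.4$ under $P_0$ and under every $P_s$. Conditioned on acceptance:*

1. *Under $P_0$, the label is independent of $x$ and has mean $b$.*
2. *Under $P_s$, the output is within total variation $N^{-2T}$ of a distribution $D_s^*$ whose conditional mean $f_s$ is exactly a logistic mixture. This mixture has weights $(a,b)$, $d=(2N+1)^2$ and $B=N^{18}$, and*
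$$\mathbf E(f_s-b)^2\ge\frac{\gamma_T^2}{200\|s\|^2}.$$

The proof is in Appendix A.3. It rests on the identity $Ys=A(Xs)+\xi z_j$. When $Xs$ is near the origin, the offset survives and $G$ reads it. Otherwise $A$ blurs the offset, and Lemma 5.2 shows that the label is nearly independent of $Y$.

## 6 Hardness of Learning Logistic Mixtures

The proofs for this section are in Appendix B.

**Hardness for Two Components.** Two LWE samples, slightly smoothed, form one sample from $P_s$ up to small error. Combining this with Theorem 5.5 gives our main result.

**Theorem 6.1.** *Fix weights $0<a<b$ with $a+b=1$, and let $M=dB/\epsilon$. Under polynomial LWE, no algorithm learns two-component mixtures with these weights in time $M^{O(1)}$. Under quasi-polynomial LWE, no algorithm does so in time $M^{o(\log\log M)}$.*

The signal in Theorem 5.5 is constant when $T$ and $\|s\|$ are constant. Sparse secrets therefore give an SQ bound at constant accuracy.

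**Theorem 6.2.** *Fix the weights as above. Let $\epsilon>0$ be a sufficiently small constant, and let $T=\lfloor\frac17\log\log(1/\epsilon)\rfloor$. For all large $N$, any SQ learner with $d=(2N+1)^2$ and $B=N^{18}$ needs more than $N^T$ queries or a tolerance below $N^{-T}$.*

**Hardness of Beating a Constant Predictor.** With three components, all of them can be saturated everywhere. The label then carries constant information on most of the distribution.

**Theorem 6.3.** *Let $\pi=(2/5,2/5,1/5)$. For infinitely many $d$, there are $B=d^{O(1)}$ and $\tau=d^{-\Omega(\log d/\log\log d)}$ such that the following holds. Every SQ algorithm making at most $1/\tau$ queries of tolerance $\tau$ has, on some instance and with probability at least $0.9$,*
$$\mathrm{err}(h)\ge\mathrm{err}(1/5)-2\tau>1/31,$$
*where $1/5$ denotes the constant predictor.*

## 7 Efficient Learning from Two Labels

A *paired example* is generated by drawing a hidden type $i\sim\pi$ and two independent points $x,x'$, both independent of $i$. They receive independent labels $y\sim\mathrm{Ber}(\sigma(w_i\cdot x))$ and $y'\sim\mathrm{Ber}(\sigma(w_i\cdot x'))$.

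**Theorem 7.1.** *Given $\mathrm{poly}(k,B,1/\epsilon)$ paired examples, an algorithm running in time $\mathrm{poly}(d)(kB/\epsilon)^{O(k^2)}$ outputs a $k$-component logistic mixture with error at most $\epsilon$, with probability at least $2/3$.*

No separation or minimum-weight condition is needed. Pairs reveal the span of the vectors $\mathbf E[\sigma(w_i\cdot x)x]$, by the spectral step used for mixed linear regression in [KSS+20]. Each of these vectors determines its component through a convex program. The proof is in Appendix C.

## 8 Conclusion

Without distributional assumptions, a second latent type makes logistic regression hard, and a second label per individual makes it tractable again. Two questions remain. Our construction needs unequal weights, so it does not decide the balanced two-component case. Our lower bounds are also at most quasi-polynomial in $B$, while the known single-label algorithms are exponential in $B$.

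## Appendix A: Omitted Proofs from Section 5

### A.1 Proof of Lemma 5.1

Let $\rho=400$. For $i,j\in\{0,\dots,T-1\}$, choose signs
$$(\eta_{ij},\eta'_{ij})=\begin{cases}(-1,+1)&i\text{ even},\\(+1,-1)&i\text{ odd},\ j\text{ even},\\(-1,-1)&i,j\text{ odd}.\end{cases}$$
In every case $\eta_{ij}^i(\eta'_{ij})^j=1$. Place weight $\rho^{-(i^2+j^2)/2}$ at $(\rho^i,\rho^j)$, and weight $-\lambda_{ij}\rho^{-(i^2+j^2)/2}$ at $(\eta_{ij}\rho^i,\eta'_{ij}\rho^j)$.

After completing squares, the moment of $p^mq^n$ vanishes exactly when
$$\sum_{i,j}\rho^{-((i-m)^2+(j-n)^2)/2}\big(1-\lambda_{ij}\eta_{ij}^m(\eta'_{ij})^n\big)=0.$$
Impose this for all $0\le m,n<T$. The system has the form $(I+H')\lambda=(I+H)\mathbf 1$, where $H$ and $H'$ have absolute row sums at most
$$\Big(\sum_{r\in\mathbb Z}20^{-r^2}\Big)^2-1<\frac14.$$
It therefore has a unique solution. Since $(I+H')(\lambda-\mathbf 1)=(H-H')\mathbf 1$, we get $|\lambda-\mathbf 1|_\infty\le2/3$. Thus every $\lambda_{ij}$ is positive, and all three properties hold. ∎

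### A.2 Proof of Lemma 5.2

Write $\varphi(u)=\varphi_1(u_1)\varphi_2(u_2)$. Differentiating a convolution with the uniform density on an interval of length $\ell'\ge\ell$ gives a difference of two translates, divided by $\ell'$. After $r\le T$ such steps, two uniform summands remain, so the remaining density is continuous and at most $1/\ell$. Hence $\varphi_i\in C^T$ and $|\varphi_i^{(r)}|\le(2/\ell)^r/\ell$.

Expand $\varphi(u-\xi z)$ in $z$ through degree $T-1$. By Lemma 5.1, the polynomial part vanishes when summed against $c_j$. For $|z|_\infty\le R$, the remainder is at most
$$\frac1{T!}(2|\xi|R)^T(2/\ell)^T\ell^{-2}.\qquad∎$$

### A.3 Proof of Theorem 5.5

**Acceptance.** The entries of $E$ are at most $\delta$ in absolute value. So $1-2\delta\le\det A\le1+3\delta$, and the coin in Step 3 has probability in $[0.49,1]$.

Under $P_0$ or $P_s$, every entry of $X$ is uniform. The only exception is $s=e_N$, where the last column is within $\nu$ of zero. Hence the event $\mathcal E=\{|X|_\infty\le1/2-4\delta\}$ has probability at least $1-16N\delta=0.84$. On $\mathcal E$,
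$$|Y|_\infty\le(1+2\delta)(1/2-4\delta)+\xi R\le1/2-2\delta.$$
The acceptance probability is therefore at least $0.84\cdot0.49>0.4$.

**The density of $Y$.** Let $\mathcal C=\{Y:|Y|_\infty\le1/2-2\delta\}$. For $Y\in\mathcal C$, the preimage $A^{-1}(Y-\xi z_je_N^\top)$ has entries smaller than $(1/2-\delta)/(1-2\delta)=1/2$ in absolute value. It thus lies in $\mathbb T^{2\times N}$.

The map $X\mapsto Y$ has Jacobian $(\det A)^N$. If $X$ has density $p$, then given $j$ and $A$, the accepted $Y$ has sub-probability density
$$\frac{p\big(A^{-1}(Y-\xi z_je_N^\top)\big)}{2\det A},\qquad Y\in\mathcal C.\tag{1}$$

**The null case.** For $p\equiv1$, expression (1) depends on neither $Y$ nor $j$. So, given acceptance, $j\sim\mu$ is independent of $Y$. The numbers $c_j:=\mu_jG(\xi z_j)$ are proportional to $\psi_j$ and therefore sum to zero. This proves Part 1. Note also that $\sum_j|c_j|\le1$.

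**The mixture.** Now let $X\sim P_s$. Put $\kappa=Xs$ and $u=Ys=A\kappa+\xi z_j$. Let $D_s^*$ have the same $x$-marginal as the output, with conditional mean $f_s(x)=b+G(Ys)$.

Both logits of $f_s$ are quadratic polynomials in $Y$. Their coefficient $\ell_1$-norms are at most
$$O_a(1)+2N^2/\xi+2N^4\xi^{-3/2}\le3N^{16}.$$
Thus $f_s$ is a logistic mixture in $x=V_2(Y)$ with $B=N^{18}$.

Call the sample *central* if $|\kappa|_\infty\le\nu$, and *outer* otherwise. On central samples $|A\kappa|_\infty\le2\nu$, so (G2) gives
$$|G(u)-G(\xi z_j)|\le2\nu\xi^{-2}=2N^{-2T-2}.\tag{2}$$
On outer samples $|\kappa|_\infty\ge1-\nu$. Then $|u|_\infty\ge1/2$, and (G3) applies.

**The signal.** Let $W$ be uniform on the cube $[-1/2+4\delta,\,1/2-4\delta]^N$, whose volume is at least $0.92$. The variable $\langle W,s\rangle$ is a sum of independent symmetric uniforms, so its density is symmetric and unimodal. Its variance is at most $\|s\|^2/12$. Unimodality and Chebyshev's inequality give
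$$\frac{\Pr[|\langle W,s\rangle|\le\nu]}{2\nu}\ge\frac{\Pr[|\langle W,s\rangle|\le\|s\|]}{2\|s\|}\ge\frac{11}{24\|s\|}.$$
The two rows of $X$ are independent. So a sample is central, lies in $\mathcal E$ and is accepted with probability at least
$$0.49\Big(\frac{0.92\cdot11}{24\|s\|}\Big)^2\ge\frac1{12\|s\|^2}.$$
On such samples $|G(u)|\ge\gamma_T/4$, by (G1) and (2). This proves the bound on $\mathbf E(f_s-b)^2$.

**The distance.** All expectations below are conditioned on acceptance. The total variation distance between the output and $D_s^*$ is $\mathbf E\big|\mathbf E[G(\xi z_j)-G(u)\mid Y]\big|$. By (2) and (G3), it is at most
$$2N^{-2T-2}+e^{-1/\xi}+\mathbf E\big|\mathbf E[G(\xi z_j)\mathbf 1_{\rm outer}\mid Y]\big|.\tag{3}$$

We always have $|\kappa|_\infty\le N^2/2$. Let $\Theta^{\rm out}$ be the restriction of $\Theta_\nu$ to $\{1/2\le|\kappa|_\infty\le N^2/2\}$. Its integral is at most $2N^4$. Let $\varphi_\kappa$ be the density of $A\kappa$. By (1), given $j$, accepted outer samples have density
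$$\frac12\,\mathbf E_A\frac{\Theta^{\rm out}(A^{-1}(u-\xi z_j))}{\det A}=\frac12\int\Theta^{\rm out}(\kappa)\,\varphi_\kappa(u-\xi z_j)\,d\kappa$$
at almost every $Y\in\mathcal C$, where $u=Ys$. The equality holds because, as functions of $u$, both sides are densities of the image of the measure $\frac12\Theta^{\rm out}$ under $\kappa\mapsto A\kappa+\xi z_j$, averaged over $A$.

For $|\kappa|_\infty\ge1/2$, the coordinates of $A\kappa$ are independent. Each contains $T+2$ uniform summands on intervals of length at least $\delta/(T+2)\ge N^{-3}$. Since $\xi R\le N^{-7}$, Lemma 5.2 yields
$$\Big|\sum_jc_j\varphi_\kappa(u-\xi z_j)\Big|\le N^6(4N^{-4})^T\le N^{6-3T}.$$
Integrate over $\kappa$ and over $\mathcal C$, which has volume at most $1$, and divide by the acceptance probability. The last term of (3) is then at most $2.5N^{10-3T}$. As $T\ge16$, the sum (3) is at most $N^{-2T}$. ∎

## Appendix B: Omitted Proofs from Section 6

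### B.1 Proof of Theorem 6.1

Let $N=n+1$, let $(N,T)$ be admissible, and suppose $Q\ge N^{4T+22}$. With probability $1-o(1)$, the vector $s=(-s',1)$ is a secret in the sense of Definition 5.4. We condition on this event.

**From LWE to slabs.** Given a sample $\omega\in\mathbb Z_Q^N$, form the row
$$W=(\omega+U)/Q+\zeta e_N\pmod1,$$
where $U$ is uniform on $[0,1)^N$ and $\zeta$ is uniform on $[-\nu,\nu]$. If $\omega$ is uniform, then so is $W$. If $\omega$ is an LWE sample, then the first $n$ entries of $W$ are uniform, and
$$\langle W,s\rangle=\zeta+(e+\langle U,s\rangle)/Q\pmod1.$$

Except with probability $e^{-\Omega(n)}$, the second term has absolute value at most $2N^2/Q$. The variable $\zeta$ is independent of that term and of the first $n$ entries. Moreover, these entries and $\langle W,s\rangle\bmod1$ determine $W$. So $W$ is within total variation
$$\frac{N^2}{Q\nu}+e^{-\Omega(n)}\le N^{-2T-2}+e^{-\Omega(n)}$$
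of a row of $P_s$. Two independent rows give one input to $\mathcal R$.

**The distinguisher.** Take $\epsilon=N^{-7}$. Then $M\le N^{28}$, and Theorem 5.5 gives $\mathbf E(f_s-b)^2\ge2\epsilon$. Suppose the learner runs in time at most $N^T$.

Use $20N^T$ calls to $\mathcal R$ to obtain $2N^T$ examples, which succeeds with probability $1-o(1)$. Run the learner on half of them, enforcing its time bound. Estimate $\mathrm{cor}(h)$, with $v=b$, on the other half. By Hoeffding's inequality, the estimate is accurate to within $\epsilon/8$ with probability $1-o(1)$. Answer "LWE" if it exceeds $\epsilon/4$.

In the uniform case $\mathrm{cor}(h)=0$. In the LWE case, the whole sample is within total variation $o(1)$ of an i.i.d. sample from $D_s^*$. By Lemma 4.1, a successful learner then has $\mathrm{cor}(h)\ge\epsilon/2$. The distinguisher thus has advantage $2/3-o(1)$ and runs in time $N^{O(T)}\mathrm{polylog}\,Q$.

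**Parameters.** For a learner with time $M^c$, take the constant $T=\max(16,\lceil28c\rceil)$ and a polynomial modulus.

For a learner with time $M^{o(\log\log M)}$, take $T=\lfloor\frac17\log\log N\rfloor$. Then $R\le(\log N)^{6/7}$, so $(N,T)$ is admissible for large $N$. The learner's time is at most $N^T$, and any $Q\ge n^{\log n}$ is large enough. ∎

### B.2 Proof of Theorem 6.2

Let $\mathcal S$ consist of the secrets $s\in\{0,1\}^N$ with exactly $12T$ ones among the first $N-1$ coordinates. For large $N$, the pair $(N,T)$ is admissible and $|\mathcal S|\ge N^{11T}$. Since $R\le(\log(1/\epsilon))^{6/7}$, for small $\epsilon$ we have
$$\mathbf E(f_s-b)^2\ge\frac{\gamma_T^2}{200(12T+1)}\ge2\epsilon.$$

Distinct members of $\mathcal S$ are linearly independent. So the functions $\Theta_\nu(Xs)-1$ are pairwise orthogonal under $P_0$, and their second moments are at most $\nu^{-2}$.

Let $D_0$ and $D_s$ be the output distributions of $\mathcal R$ under $P_0$ and $P_s$, and let $\tau=N^{-T}$. For a query $q$, define
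$$\tilde q(X)=\tfrac12\,\mathbf E\big[\mathbf 1_{\rm accept}\,(q(x,y)-\mathbf E_{D_0}q)\mid X\big].$$
Then $|\tilde q|\le1$ and $\mathbf E_{P_0}\tilde q=0$. By Theorem 5.5,
$$|\mathbf E_{D_s^*}q-\mathbf E_{D_0}q|\le5\,|\mathbf E_{P_s}\tilde q|+2N^{-2T}.$$
The right side exceeds $\tau$ only if $|\mathbf E_{P_s}\tilde q|>\tau/10$. By Fact 3.1, this happens for at most $m=400N^{6T+36}$ secrets.

We have $|\mathcal S|/(10m)-1\ge N^T$. Lemma 4.2 therefore shows that $N^T$ queries leave error at least $2\epsilon-2\tau>\epsilon$. ∎

### B.3 Proof of Theorem 6.3

**Secrets.** Let $K$ be large and $t=K^2$. Apply Lemma 5.1 with $T=K$, so that $R=400^K$. Choose a prime $p\in[t,2t]$ and set $N=tp$.

Identify $[N]$ with $\{0,\dots,t-1\}\times\mathbb F_p$. Let $\mathcal S$ consist of the indicator vectors of the graphs of polynomials over $\mathbb F_p$ of degree less than $t/2$. Then $|\mathcal S|\ge K^{K^2}$. Each $s\in\mathcal S$ has $t$ ones, and distinct members share fewer than $t/2$ of them.

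**Decoding polynomials.** Let $L_i$, for $|i|\le K$, be the Lagrange basis on $\{-K,\dots,K\}$. Define
$$P(r)=\sum_{|i|\le K}(r-i)L_i(r)^2,\qquad\omega(r)=\prod_{|i|\le K}(r-i).$$
At each node $i$ we have $P(i)=\omega(i)=0$ and $P'(i)=1$.

Choose $W$ with $K^K\le W\le K^{O(K)}$ that bounds $|P|$, $|P''|$ and $|\omega'|$ on $[-t,t]$. Choose it also to bound the coefficient $\ell_1$-norms of $P(\langle\cdot,s\rangle)$ and $\omega(\langle\cdot,s\rangle)^2$. Put $\xi=(100WR)^{-4}$ and $\nu=\xi/10$.

**The marginal.** Let
$$g_j=\tfrac25\cdot\#\{\text{negative coordinates of }z_j\}-\tfrac15.$$
Then $g_j$ has the sign of $-\psi_j$, and $|g_j|\ge1/5$. Let $\mu$ be the probability vector with $\mu_j\propto|\psi_j/g_j|$. Draw $X\in\mathbb T^{2\times N}$ with density $m(Xs)$, where
$$m(u)=\sum_j\mu_j\Theta_\nu(u-\xi z_j).$$
On the support, $u=Xs$ has a unique representation $u=n+\xi z_j+e$ with $n\in\mathbb Z^2$ and $|e|_\infty\le\nu$. Call $X$ *central* if $|n|_\infty\le K$.

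The entries of $X$ are uniform and pairwise independent, as one sees by integrating out a third column in the support of $s$. Each coordinate of $u$ therefore has mean zero and variance $K^2/12$. By Chebyshev's inequality, $X$ is central with probability at least $5/6$.

**The mixture.** Define
$$\Lambda=\xi^{-3/2}\big(\omega(u_1)^2+\omega(u_2)^2\big),\qquad Q_r=-P(u_r)/\xi-\Lambda\ \ (r=1,2),\qquad Q_3=\Lambda-\tfrac12,$$
and let
$$f_s=\tfrac25\sigma(Q_1/\xi)+\tfrac25\sigma(Q_2/\xi)+\tfrac15\sigma(Q_3/\xi).$$
This is a logistic mixture in $x=V_{4K+2}(X)$, with $d=K^{\Theta(K)}$ and $B=K^{O(K)}=d^{O(1)}$. Let $D_s^*$ be the resulting distribution of $(x,y)$.

On central points, Taylor's theorem gives
$$|P(u_r)/\xi-z_{j,r}|\le0.1+4W\xi R^2\le0.2,\qquad\Lambda\le8W^2R^2\xi^{1/2}\le0.1.$$
So $Q_r$ has the sign of $-z_{j,r}$ and absolute value at least $0.7$, while $Q_3\le-0.4$.

On the other points, some $|u_r|\ge K+1/2$. Then $|\omega(u_r)|\ge1$, so $\Lambda\ge\xi^{-3/2}\ge W/\xi+2$. It follows that $Q_1,Q_2\le-1$ and $Q_3\ge1$.

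With $v=1/5$, we conclude that on the support
$$|f_s-v-g_j\mathbf 1_{\rm central}|\le e^{-0.4/\xi}.\tag{4}$$
In particular, $\mathbf E(f_s-v)^2\ge1/30-o(1)$.

**Correlations.** Let $D_s$ have the same marginal as $D_s^*$, with conditional mean exactly $v+g_j\mathbf 1_{\rm central}$. Let $D_0$ have uniform $X$ and an independent label $y\sim\mathrm{Ber}(v)$. Let $\Theta^{K}$ be the part of $\Theta_\nu$ around the lattice points with $|n|_\infty\le K$. The density of $D_s$ with respect to $D_0$ is
$$1+F_s=m(Xs)+c(Xs)\,\frac{y-v}{v(1-v)},\qquad c(u)=\sum_j\mu_jg_j\Theta^K(u-\xi z_j).$$
This density is at most $125\xi^{-2}$, so $\mathbf E_{D_0}F_s^2\le125\xi^{-2}$.

For $s\ne s'$, periodicity of $m$ gives $\mathbf E_{D_0}[m(Xs)m(Xs')]=1$. The cross terms vanish because $\mathbf E_{D_0}(y-v)=0$. Hence
$$\mathbf E_{D_0}F_sF_{s'}=\frac{\mathbf E_{D_0}[c(Xs)c(Xs')]}{v(1-v)}.$$

Condition on the columns shared by $s$ and $s'$. The vectors $Xs$ and $Xs'$ become independent, and each of their coordinates contains at least $t/2\ge K+2$ free uniform summands. If $\varphi$ is the conditional density of $Xs$, then Lemma 5.2 gives
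$$\Big|\int c\,\varphi\Big|=\Big|\int\Theta^K(\kappa)\sum_j\mu_jg_j\,\varphi(\kappa+\xi z_j)\,d\kappa\Big|\le(2K+1)^2(4\xi R)^K.$$
The same bound holds for $s'$. Since $4\xi R\le K^{-K}$, we obtain $|\mathbf E_{D_0}F_sF_{s'}|\le K^{-K^2}$.

**Conclusion.** Set $\tau=K^{-K^2/10}$, which is $d^{-\Omega(\log d/\log\log d)}$. Apply Fact 3.1 with threshold $\tau/2$, and use (4) to pass from $D_s$ to $D_s^*$. Each query then separates at most $K^{K^2/5+O(K)}$ of the $D_s^*$ from $D_0$ by more than $\tau$. Since $|\mathcal S|\ge K^{K^2}$, Lemma 4.2 applies to algorithms with $1/\tau$ queries. ∎

## Appendix C: Proof of Theorem 7.1

Write $f_w(x)=\sigma(w\cdot x)$ and $m_i=\mathbf E[f_{w_i}(x)x]$. Take $n=Ck^2B^4/\epsilon^4$ and $\eta=\epsilon/(CB)$ for a large constant $C$.

**Finding the subspace.** Conditional independence gives
$$\Sigma:=\mathbf E[yy'xx'^\top]=\sum_i\pi_im_im_i^\top.$$
Let $\hat\Sigma$ be the symmetrized empirical estimate from $n$ pairs. Since $\mathbf E\|\hat\Sigma-\Sigma\|_F^2\le1/n$, we have $\|\hat\Sigma-\Sigma\|\le\delta:=5/\sqrt n$ with probability at least $0.95$.

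Let $U$ be the span of the top $\min(k,d)$ eigenvectors of $\hat\Sigma$. The matrix $\Sigma$ has rank at most $k$, so Weyl's inequality gives $e^\top\Sigma e\le2\delta$ for every unit vector $e\perp U$. Take $e$ along the component of $m_i$ orthogonal to $U$. This gives $\pi_i\,\mathrm{dist}(m_i,U)^2\le2\delta$. By Cauchy–Schwarz,
$$\sum_i\pi_i\,\mathrm{dist}(m_i,U)\le\sqrt{2k\delta}.$$

**Listing the components.** Let $\Phi(w)=\mathbf E\log(1+e^{w\cdot x})$, and let $\hat\Phi$ be its empirical version on $n$ points. The standard Rademacher bound for a $1$-Lipschitz function of $w\cdot x$ [BM02] gives, with probability at least $0.95$,
$$\sup_{\|w\|\le B}|\hat\Phi(w)-\Phi(w)|=O(B/\sqrt n).$$
Form an $\eta$-net of the unit ball of $U$, of size $(k/\eta)^{O(k)}$. For each net point $m$, compute a vector $w_m$ that minimizes the convex function $\hat\Phi(w)-m\cdot w$ over $\|w\|\le B$ to within $\eta$.

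For every $w$, direct calculation and Pinsker's inequality give
$$\Phi(w)-\Phi(w_i)-m_i\cdot(w-w_i)=\mathbf E\,\mathrm{KL}\big(\mathrm{Ber}(f_{w_i}(x))\,\big\|\,\mathrm{Ber}(f_w(x))\big)\ge2\,\mathbf E(f_w-f_{w_i})^2.$$
Let $m$ be the net point closest to $m_i$, and put $\hat w_i=w_m$. At $w=\hat w_i$, the left side is at most
$$2B\big(\mathrm{dist}(m_i,U)+\eta\big)+O(B/\sqrt n)+\eta.$$
Averaging over $i$ and using convexity of the square,
$$\mathbf E\Big(f-\sum_i\pi_if_{\hat w_i}\Big)^2\le O\big(B(\sqrt{k\delta}+\eta+n^{-1/2})\big)\le\epsilon/16.$$

**Selecting a mixture.** Enumerate all $k$-tuples from the list, together with all mixing vectors in a $\sqrt\epsilon/4$-net of the simplex in $\ell_1$. There are $J=(kB/\epsilon)^{O(k^2)}$ candidates. By the triangle inequality, one of them has error at most $\epsilon/4$.

On $O(\epsilon^{-2}\log J)$ fresh examples, all their squared losses are estimated to within $\epsilon/4$ with probability at least $0.95$. The squared loss differs from $\mathrm{err}$ by a constant that does not depend on the candidate. The empirical minimizer therefore has error at most $3\epsilon/4$. ∎
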